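# How Many Clusters Do Pairwise Homogeneity Tests Create in Federated Linear Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated bandit system with heterogeneous clients must decide who may share a model. HetoFedBandit (Blaser, Li and Wang, 2024) tests every pair of clients for homogeneity, treats each maximal clique of the resulting graph as a cluster, and serves one cluster per round. The number of these clusters is known only when exploration is long enough to recover the true partition, and that length depends on an unknown separation. We determine the number for shorter exploration phases. Consider $N$ clients in two nearby clusters in fixed dimension $d$, with critical exploration length $\ln N\ll T^*\le N^{o(1)}$. Exploring for $x^2T^*$ rounds, $0<x<1$, produces
$$\exp\big(N^{\,4x(1-x)\frac{d}{d+2}+o(1)}\big)$$
estimated clusters. We find the exponent for any fixed number of clusters and any polynomially small test level. For identical clients tested at a fixed level, we find the logarithm of the count up to constants. We also give an estimator that, with high probability, never overcounts and recovers the partition beyond $T^*/4$ rounds, which is optimal.

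## 1 Introduction

Federated linear bandits let many clients reduce their regret by pooling sufficient statistics through a server (Wang et al., 2020). When reward parameters differ, the server must first group the clients. Blaser et al. (2024) do this after $T_0$ rounds of uniform exploration. They join two clients when Chow's test (Chow, 1960) does not distinguish their data, and they take the maximal cliques of this graph as clusters, so that all collaborators have passed the test against one another.

Maximal cliques can overlap, so their number $\hat M$ is not bounded by the number of clients. The server has to list these cliques and schedule them through a queue that advances once per round. Blaser et al. analyze the case in which $T_0$ is large enough for the cliques to equal the true clusters. The required $T_0$ depends on the unknown cluster separation, and they suggest tuning it in practice. This leaves a natural question: *how many clusters does the server create when $T_0$ is too short?*

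We show that falling short by any constant factor can make $\hat M$ stretched-exponential in $N$, and we compute the exponent exactly (Theorem 1). Identical clients also produce this growth if the test level is fixed (Theorem 2). When the dimension grows, $\ln\hat M$ can reach $N^{1-o(1)}$, the largest exponent possible for any graph (Theorem 3).

The answer differs from what distances between estimates would suggest. The test weighs each pair by that pair's own design matrices, and small fluctuations in these matrices add a dimension to the problem. In the plane, $\ln\hat M$ is of order $N^{1/2}$, whereas a Euclidean threshold graph has exponent $1/3$. On the line, a Euclidean threshold graph has at most $N$ maximal cliques, but the test graph has $\exp(\Theta(N^{1/3}))$.

Finally, we remove the blow-up by requiring one common parameter for each cluster. This also shortens the necessary exploration by a factor of four (Theorem 4).

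## 2 Related Work

**Clustered and Federated Bandits:** Gentile et al. (2014) cluster users by the connected components of a similarity graph. Li et al. (2021) introduced the homogeneity test used here, and Blaser et al. (2024) combined it with maximal cliques. Ma et al. (2026) prune a similarity graph to a disjoint union of cliques. Components and disjoint cliques number at most $N$, so our question is specific to overlapping cliques. We know of no earlier estimate of their number for this test outside the regime of exact recovery.

**Maximal Cliques in Random Graphs:** A graph on $N$ vertices has at most $3^{N/3}$ maximal cliques (Moon and Moser, 1965). The closest work is Yamaji (2023), who shows that a dense planar random geometric graph has between $\exp(\Omega(N^{1/3}))$ and $\exp(O(N^{1/3+\epsilon}))$. Bläsius et al. (2023) prove lower bounds for scale-free models. Both papers use opposite regions to find an induced complement of a matching, and our lower bounds borrow this idea. Our upper bound uses a different method, which combines the insertion lemma of Ilmanen (1993) with the entropy argument of Kolmogorov and Tikhomirov (1959).

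**Multiple Comparisons and Mixtures:** It is known that pairwise comparisons with unequal variances need not be representable by intervals (Piepho, 2004). Choosing the simplest model inside a confidence region is also an established principle (see Frick et al., 2014). Our alternative estimator applies that principle and attains the known recovery threshold for Gaussian mixtures (Chen and Yang, 2021; Ndaoud, 2022).

## 3 Methodology

We describe the model and the clique estimator, state our counting results, and then present the alternative estimator. All proofs are in the appendices.

### 3.1 Problem Setting

There are $N$ clients in clusters $\mathcal C=\{C_1,\dots,C_M\}$. Clients in $C_k$ share a parameter $\theta_k\in\mathbb R^d$, and these parameters are distinct. For $T_0$ rounds, each client picks uniformly among i.i.d. arms, so all chosen contexts $x_{t,i}$ are i.i.d. A client in $C_k$ observes $\langle\theta_k,x_{t,i}\rangle$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma$ fixed. Gaussian noise makes the $\chi^2$ calibration of the test exact.

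Let $V_i=\sum_{t\le T_0}x_{t,i}x_{t,i}^\top$, and let $\vartheta_i$ be client $i$'s least-squares estimate. We write $\|v\|_A^2=v^\top Av$, use $|\cdot|$ for the Euclidean norm, and use $\|\cdot\|$ for the operator norm. "Whp" means with probability tending to one as $N\to\infty$.

**Assumption 1 (Context regularity).** The context vector is sub-Gaussian and has a bounded density. Its second moment matrix is $\Lambda\succ0$.

Gaussian contexts and uniform contexts on the unit ball both qualify.

**Assumption 2 (Critical scaling).** The dimension $d$, the number $M$ and the context law are fixed, and $\min_k|C_k|=\Omega(N)$. With $\ell=\sqrt{2\ln N}$,
$$\frac{T_0}{\ln N}\to\infty,\qquad \frac{\ln T_0}{\ln N}\to b<\infty,\qquad \frac{\sqrt{T_0}\,\Lambda^{1/2}(\theta_k-\theta_1)}{\sigma\ell}\to m_k\in\mathbb R^d .$$

This describes nearby clusters and an exploration phase of at most the order needed to separate them. We write $a_{kl}=|m_k-m_l|$ for the normalized separations.

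### 3.2 Algorithm: The Clique Estimator

The homogeneity statistic is
$$s_{ij}=\sigma^{-2}\min_\theta\big(\|\theta-\vartheta_i\|_{V_i}^2+\|\theta-\vartheta_j\|_{V_j}^2\big).\tag{1}$$
The graph $\mathcal G$ joins $i$ and $j$ when $s_{ij}\le\upsilon$. The estimator returns the family $\hat{\mathcal C}$ of maximal cliques of $\mathcal G$, and $\hat M=|\hat{\mathcal C}|$.

The smallest threshold allowed in the analysis of Blaser et al. is $\upsilon^c$, the $(1-\delta/N^2)$-quantile of a $\chi^2_d$ law with noncentrality $1/\sigma^2$. We keep $\delta$ fixed, so $\upsilon^c=(4+o(1))\ln N$ for fixed $d$.

We summarize client $i$ by
$$z_i=\sqrt{T_0}\,\Lambda^{1/2}(\vartheta_i-\theta_1)/\sigma,\qquad S_i=T_0\,\Lambda^{1/2}V_i^{-1}\Lambda^{1/2}.$$
These pairs are independent across clients. Given $S_i$, the vector $z_i$ is $\mathcal N(\mu_i,S_i)$, where $\mu_i=\sqrt{T_0}\Lambda^{1/2}(\theta_k-\theta_1)/\sigma$ for $i\in C_k$. Put $f_i(u)=2u^\top z_i-u^\top S_iu$. Completing squares gives
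$$s_{ij}=(z_i-z_j)^\top(S_i+S_j)^{-1}(z_i-z_j)=\max_{u\in\mathbb R^d}\big[f_i(u)+f_j(-u)\big].\tag{2}$$

### 3.3 Theoretical Results

Our main result gives the growth of $\hat M$ in terms of the exploration length and the threshold.

**Theorem 1 (Number of Estimated Clusters).** *Under Assumptions 1 and 2, let $\upsilon=(4\kappa^2+o(1))\ln N$ with $\kappa>0$, and set*
$$\rho=\max\Big\{0,\ \max_{k,l}\big[1-(\kappa-a_{kl}/2)^2\big]\Big\},$$
*where $k=l$ is allowed. Then, in probability,*
$$\frac{\ln(1+\ln\hat M)}{\ln N}\longrightarrow\max\Big\{\frac{(d-1)\rho}{d+1},\ \frac{d\rho-b}{d+2}\Big\}.\tag{3}$$
*If $\upsilon=\upsilon^c$ and $a_{kl}>4$ for all $k\ne l$, then $\hat{\mathcal C}=\mathcal C$ with probability at least $1-\delta-o(1)$.*

For a fixed threshold we obtain matching bounds on $\ln\hat M$ itself. Define
$$\Psi(n)=\max\Big\{n^{\frac{d-1}{d+1}},\ \big(n^d/T_0\big)^{\frac1{d+2}}\Big\}.$$

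**Theorem 2 (Identical Clients).** *Fix $d$, $\upsilon>0$ and a context law satisfying Assumption 1, and let $M=1$. There are constants $c,C,T_1>0$ such that for every sequence $T_0\ge T_1$, with $T_0\le\sqrt N$ if $d=1$, whp*
$$c\,\Psi(N)\le\ln\hat M\le C\,\Psi(N).$$
*In particular, $\hat M=\exp(\Theta(N^{d/(d+2)}))$ for fixed $T_0\ge T_1$.*

**Remark.** The two terms of $\Psi$ have a geometric meaning. By (2), a failed test is certified by a vector $u$, which can be taken in a spherical shell of relative thickness about $T_0^{-1/2}$. At resolution $\omega$, a clique makes a bounded number of choices in each $\omega$-cell of this shell, and about $N\omega^2$ clients are affected by these choices. Equating the two counts gives $\Psi(N)$. The shell has effective dimension $d$ when $T_0<N^{2/(d+1)}$, and $d-1$ otherwise.

We compare three cases.

**Case 1: Two clusters.** Take $\upsilon=\upsilon^c$ and define
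$$T^*=\frac{32\sigma^2\ln N}{\|\theta_1-\theta_2\|_\Lambda^2}.$$
Suppose $\ln N\ll T^*\le N^{o(1)}$ and $T_0\sim x^2T^*$, so that $a_{12}=4x$. For $x>1$ the estimator recovers both clusters with probability at least $1-\delta-o(1)$. For $0<x<1$,
$$\ln\hat M=N^{\,4x(1-x)\frac d{d+2}+o(1)}.$$
Whenever both true clusters are cliques, all but at most two of the estimated clusters mix them. A larger $\kappa$ moves the peak without lowering its exponent. A search that doubles $T_0$ from a small value must visit some $x\in[\sqrt2-1,\,2-\sqrt2]$, where $4x(1-x)>0.97$.

**Case 2: One cluster.** Here $\rho=\max\{0,1-\kappa^2\}$, and each test has level $N^{-2\kappa^2+o(1)}$. For $d\ge2$, replacing $\delta/N^2$ by $\delta/N^{2-\epsilon}$ therefore creates stretched-exponentially many clusters among identical clients.

**Case 3: One dimension.** If all $S_i$ were equal, $\mathcal G$ would be an interval graph and $\hat M\le N$. With each client's own design and fixed $T_0$, Theorem 2 gives $\hat M=\exp(\Theta(N^{1/3}))$.

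The blow-up is not confined to fixed dimension.

**Theorem 3 (Growing Dimension).** *Let $d\to\infty$ with $N$ at any rate, let Assumption 1 hold in each dimension, and take $\upsilon=\upsilon^c$. There are two-cluster instances and exploration lengths for which $\ln\hat M=N^{1-o(1)}$ with probability at least $1-\delta-o(1)$.*

### 3.4 An Enhancement: The Piercing Estimator

In a clique, each pair may agree on a different parameter in (1). We instead ask for one parameter per cluster. Let $q$ be the $(1-\delta/N)$-quantile of $\chi^2_d$.

**Algorithm 1 (Piercing estimator).**

1. For each client, form the ellipsoid $\mathcal E_i=\{\theta:\|\theta-\vartheta_i\|^2_{V_i}\le\sigma^2q\}$.
2. Find a smallest set of points that meets every $\mathcal E_i$.
3. Assign each client to one chosen point in its ellipsoid, and return the resulting groups.

The server needs the same uploads as before.

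**Theorem 4 (Piercing).** *Let Assumption 1 hold.*

1. *For every $N$ and $T_0\ge d$, each returned group is a clique at threshold $2q$. With probability at least $1-\delta$, there are at most $M$ groups.*
2. *Under Assumption 2, if $a_{kl}>2$ for all $k\ne l$, the output equals $\mathcal C$ with probability at least $1-\delta-o(1)$.*
3. *Under Assumption 2, if $M=2$, the labels are independent fair coin flips and $a_{12}<2$, then every estimator recovers $\mathcal C$ with probability $o(1)$.*

Since $2q\sim\upsilon^c$ for fixed $d$, pairwise compatibility is retained at asymptotically the same threshold. In Case 1, recovery becomes possible at $T^*/4$, which is exactly where the number of maximal cliques peaks.

## 4 Conclusion

The maximal cliques of the homogeneity graph become stretched-exponentially numerous before they settle on the true clusters. We found the exponent, showed how the clients' random designs raise it, and gave an estimator that avoids the problem with an optimal exploration length.

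These results concern the family of clusters that the server must list and schedule. They are not regret lower bounds, and they are consistent with the guarantee of Blaser et al. for long exploration phases. They are asymptotic in $N$, and we report no experiments. The count for adaptively collected data, and the full analogue of (3) in growing dimension, remain open.

## Appendix A. Technical Lemmas

Constants $c,C$ may change between occurrences. In Appendices A and B they depend only on $d$ and the context law, unless stated otherwise. Put
$$\eta=T_0^{-1/2},\qquad \xi(S)=\max\{\|S\|,\ \|S^{-1}\|,\ \|S-I\|/\eta\}\ge1 .$$

**Lemma 5 (Random designs).** *Let $S$ be distributed as $S_i$.*

*(a) For every $k$, $\mathbb E\,\xi(S)^k$ is bounded uniformly over all sufficiently large $T_0$.*

*(b) For sufficiently large $T_0$, every unit vector $w$, every $|v-1|\le\eta$ and every $t>0$,*
$$\mathbb P\big(\|S-I\|\le2\eta,\ |w^\top Sw-v|\le t\big)\ge c\min\{1,t/\eta\}.$$

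*(c) If $T_0/\ln N\to\infty$, then $\max_i\|S_i-I\|\le C\eta\sqrt{\ln N}$ whp.*

*Proof.* We may assume $\Lambda=I$. Then $Z=(S^{-1}-I)/\eta$ is a normalized sum of the i.i.d. centered sub-exponential matrices $xx^\top-I$. Bernstein's inequality, applied entrywise, gives (c) and bounds every moment of $Z$.

(a) Since $(S-I)/\eta=-SZ$, it suffices to bound the moments of $\|S\|$. Form $m=\lfloor T_0/d\rfloor$ blocks of $d$ contexts, and let $\lambda_j$ be the least eigenvalue of the Gram matrix of block $j$.

If $\lambda_j\le s^2\le1$, some context in the block lies within $s\sqrt d$ of the span of the others. For any $L$, this has probability at most $CsL^{d-1}+d\,\mathbb P(|x|>L)$. Taking $L=s^{-1/(2d)}$ bounds it by $C\sqrt s$, so $\mathbb E\lambda_j^{-1/8}<\infty$. By the AM–GM inequality,
$$\|S\|\le T_0\Big/\sum_j\lambda_j\le2d\prod_j\lambda_j^{-1/m}.$$
For $m\ge8k$, Jensen's inequality now gives $\mathbb E\|S\|^k\le(2d)^k(\mathbb E\lambda_1^{-1/8})^{8k}$.

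(b) The Gram matrix of $d$ contexts has a density on the symmetric matrices, because its law is absolutely continuous with respect to a Wishart law. Prokhorov's theorem states that normalized sums of i.i.d. centered vectors with finite nondegenerate covariance converge to their Gaussian limit in total variation, provided some partial sum has a density (see Bally and Caramellino, 2016).

Split the sum defining $Z$ into two halves, with densities $g_1,g_2$. Both converge in $L^1$ to the same nondegenerate Gaussian density $g$, and
$$g_1*g_2\ge g*g-\|g\|_\infty\big(\|g_1-g\|_1+\|g_2-g\|_1\big).$$
So for large $T_0$ the density of $Z$ is bounded below on any fixed compact set.

Let $Y=(S-I)/\eta$. Then $Z=-Y(I+\eta Y)^{-1}$, and the absolute Jacobian of this map tends to one uniformly on $\{\|Y\|\le2\}$. Hence $Y$ has density at least $c$ there. The event in (b) contains the part of the Frobenius unit ball around $\frac{v-1}{\eta}I$ that lies in a central slab of half-width $t/\eta$. This part has volume at least $c\min\{1,t/\eta\}$. ∎

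The next lemma is a form of Ilmanen's (1993). The proof uses the regularity of convex envelopes (cf. Kirchheim and Kristensen, 2001).

**Lemma 6 (Insertion).** *Let $F\le G$ be real functions on $\mathbb R^d$. Suppose $F$ is convex and $G(u+v)+G(u-v)-2G(u)\le L|v|^2$ for all $u,v$. Then some convex $H$ with $L$-Lipschitz gradient satisfies $F\le H\le G$.*

*Proof.* Let $H(u)$ be the infimum of $\sum_j\lambda_jG(u_j)$ over convex combinations $u=\sum_j\lambda_ju_j$. Then $H$ is convex and $F\le H\le G$. Translating every $u_j$ by $\pm v$ shows that $H$ satisfies the same second-difference inequality as $G$. Its mollifications therefore have Hessians between $0$ and $LI$, and the claim follows in the limit. ∎

For a set $B$ of clients, let $\Gamma(B)=\{i:s_{ij}\le\upsilon\text{ for all }j\in B\}$. For sets of clients $\mathcal I,\mathcal J$, define
$$\beta(\mathcal I,\mathcal J)=\big|\{\mathcal I\cap\Gamma(B):B\subseteq\mathcal J\}\big|.$$

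**Lemma 7 (Counting cliques).**

*(a) The function $\beta$ is symmetric and nondecreasing in each argument. For any partition $(\mathcal I_\nu)$ of the clients, $\hat M\le\prod_{\nu,\nu'}\beta(\mathcal I_\nu,\mathcal I_{\nu'})$.*

*(b) If the non-edges among some $2m$ clients form a perfect matching, then $\hat M\ge2^m$.*

*Proof.* (a) The maps $A\mapsto\mathcal J\cap\Gamma(A)$ and $B\mapsto\mathcal I\cap\Gamma(B)$ are mutually inverse on the two families being counted, which gives symmetry. Monotonicity in $\mathcal J$ is immediate. A maximal clique $K$ equals $\Gamma(K)$, so it is determined by the sets $\mathcal I_\nu\cap\Gamma(K\cap\mathcal I_{\nu'})$.

(b) Choosing one client from each pair gives a clique, and different choices extend to different maximal cliques. ∎

## Appendix B. Local Bounds on the Number of Cliques

For $n\ge1$, let $\omega=\max\{n^{-1/(d+1)},(\eta/n)^{1/(d+2)}\}\le1$. Then
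$$\Psi(n)=n\omega^2=\omega^{-(d-1)}\max\{1,\eta/\omega\}.\tag{4}$$
Throughout this appendix, $R\ge2$ and $1/R\le\upsilon\le R$. Constant factors are absorbed into powers of $R$. Let $\phi_i(z\mid S)$ be the $\mathcal N(\mu_i,S)$ density, and let
$$\Omega_R=\{(z,S):|z|\le R,\ \xi(S)\le R\}.$$

**Lemma 8 (Upper bound).** *Let $E\subseteq\Omega_R$ be a Borel set such that*
$$\sum_i\mathbb E\Big[\sup_{z:(z,S_i)\in E}\phi_i(z\mid S_i)\Big]\le n,\tag{5}$$
*where an empty supremum is zero. Let $\mathcal I$ and $\mathcal J$ be the clients whose summaries lie in $E$ and $\Omega_R$, respectively. Then, with $C$ depending only on $d$,*
$$\mathbb E\,\beta(\mathcal I,\mathcal J)\le\exp\big(R^C(\Psi(n)+\ln n)\big).$$

*Proof.* **Step 1: Failed tests have witnesses in a thin shell.** The matrices in $\Omega_R$ have eigenvalues between $q_-=\max\{1/R,1-R\eta\}$ and $q_+=\min\{R,1+R\eta\}$. Define
$$U=\{u:\upsilon/(2q_+)\le|u|^2\le\upsilon/(2q_-)\}.$$
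This shell has radii in $[1/(2R),R]$ and thickness at most $R^3\eta$.

Suppose $i,j\in\mathcal J$ and $s_{ij}>\upsilon$. The vector $u=\sqrt{\upsilon/s_{ij}}\,(S_i+S_j)^{-1}(z_i-z_j)$ satisfies $u^\top(S_i+S_j)u=\upsilon$. Hence
$$u\in U,\qquad f_i(u)+f_j(-u)=2\sqrt{\upsilon s_{ij}}-\upsilon>\upsilon.\tag{6}$$

**Step 2: Each set is cut out by a smooth function.** Let $A=\mathcal I\cap\Gamma(B)$ with $B\subseteq\mathcal J$. Apart from at most two sets $A$, we may assume that $A$ and $B$ are nonempty. Put
$$F(u)=\max_{i\in A}f_i(u)+R|u|^2,\qquad G(u)=\min_{j\in B}\big(\upsilon-f_j(-u)\big)+R|u|^2.$$
By (2), $F\le G$. The function $F$ is convex, and $G$ is a minimum of quadratics with Hessians at most $4RI$. Lemma 6 gives $H$ with $L=4R$. It satisfies $0\le H(0)\le R$ and $|\nabla H(0)|\le\max_{|v|=1}G(v)\le5R$.

Thus $h=H-R|u|^2$ belongs to the deterministic class $\mathcal H$ of functions with $6R$-Lipschitz gradient, $|h(0)|\le R$ and $|\nabla h(0)|\le5R$. Moreover,
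$$A=\{i\in\mathcal I:f_i\le h\text{ on }U\}.\tag{7}$$
Indeed, members of $A$ satisfy $f_i\le h$ everywhere. Conversely, if $f_i\le h$ on $U$, then $f_i(u)+f_j(-u)\le\upsilon$ for all $u\in U$ and $j\in B$. By (6), $i\in\Gamma(B)$.

**Step 3: Discretizing $\mathcal H$.** Consider the closed grid cubes of side $\omega$ that meet $U$. By (4), there are at most $R^C(\eta+\omega)\omega^{-d}\le R^C\Psi(n)$ of them. Their touching graph has at most two components.

At each cube center, round $h$ to a multiple of $R\omega^2$ and each partial derivative to a multiple of $R\omega$. Call the resulting list the *record* of $h$. The first cube in a component has at most $(R/\omega)^C$ possible entries. By Taylor's theorem, the entry of a cube leaves at most $C$ possibilities for any touching cube. So there are at most $\exp(R^C(\Psi(n)+\ln n))$ records. Two functions with the same record differ on $U$ by at most $\varepsilon=CR\omega^2$.

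**Step 4: A record leaves few clients undecided.** Fix a record and a function $h_0\in\mathcal H$ that has it. Define
$$\Phi(z,S)=\max_{u\in U}\big[2u^\top z-u^\top Su-h_0(u)\big].$$
The record decides membership in (7) for every client with $|\Phi(z_i,S_i)|>\varepsilon$. It therefore accounts for at most $2^Y$ sets, where $Y$ counts the remaining clients of $\mathcal I$.

For fixed $S$, the function $\Phi$ is convex in $z$. Almost everywhere its gradient is $2u$ for some $u\in U$, so some partial derivative has magnitude at least $\tau=1/(R\sqrt d)$. A convex function on a line has at most two monotone pieces. Hence, on each line parallel to an axis, the set where $|\Phi|\le\varepsilon$ and the slope has magnitude at least $\tau$ has length at most $4\varepsilon/\tau$. Integrating and summing over the axes gives
$$\operatorname{vol}\{z:|z|\le R,\ |\Phi(z,S)|\le\varepsilon\}\le R^C\omega^2.$$
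By (5) and (4), $\mathbb EY\le R^C\Psi(n)$. Independence of the clients gives $\mathbb E2^Y\le e^{\mathbb EY}$. Summing over records completes the proof. ∎

The graph is unchanged if all $z_i$ are translated, so the next lemma may be applied with any origin.

**Lemma 9 (Lower bound).** *Let $|u_0|^2=\upsilon/2$, $T_0\ge C\max\{1,\upsilon\}$ and $n\ge R^C$. Suppose two fixed disjoint sets of clients $\mathcal I^+,\mathcal I^-$ satisfy*
$$\sum_{i\in\mathcal I^\pm}\phi_i(z\mid S)\ge n\quad\text{whenever }|z\mp u_0|\le1\text{ and }\|S-I\|\le2\eta.$$
*Then $\ln\hat M\ge R^{-C}\Psi(n)$ with probability at least $1-R^C/\Psi(n)$.*

*Proof.* **Step 1: Constructing cells.** For a summary $(z,S)$, put $p=S^{-1}z$ and $\alpha=z^\top S^{-1}z$. Then $f_i(u)=\alpha_i-\|u-p_i\|_{S_i}^2$, and (2) becomes
$$s_{ij}=\alpha_i+\alpha_j-(p_i+p_j)^\top(S_i^{-1}+S_j^{-1})^{-1}(p_i+p_j).\tag{8}$$
Let $r=|u_0|$ and $r_0=\min\{r,1\}/20$. The condition on $n$ ensures $\omega\le r_0$. Choose a maximal $10\omega$-separated set $u_1,\dots,u_L$ in
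$$\{u:|u-u_0|\le r_0,\ \big||u|-r\big|\le\eta r_0\}.$$
This region has volume at least $R^{-C}\eta$, and it contains a spherical cap of $(d-1)$-dimensional measure at least $R^{-C}$. The balls of radius $10\omega$ around the $u_k$ cover both. Therefore
$$L\ge R^{-C}\max\{\eta\omega^{-d},\omega^{-(d-1)}\}=R^{-C}\Psi(n).$$
Define disjoint cells
$$P_k^\pm=\big\{(z,S):\|S-I\|\le2\eta,\ |p\mp u_k|\le\omega,\ 3\omega^2\le\alpha-r^2\le4\omega^2\big\}.$$
On these cells $\frac12I\preceq S\preceq2I$, so the matrix in (8) has eigenvalues in $[\frac14,1]$.

Clients in $P_k^+$ and $P_k^-$ have $|p_i+p_j|\le2\omega$, so $s_{ij}\ge\upsilon+6\omega^2-4\omega^2>\upsilon$. Clients in any other two cells have $|p_i+p_j|\ge8\omega$, so $s_{ij}\le\upsilon+8\omega^2-16\omega^2<\upsilon$.

Let $X$ count the indices $k$ for which $P_k^+$ contains a client of $\mathcal I^+$ and $P_k^-$ contains a client of $\mathcal I^-$. Lemma 7(b) gives $\hat M\ge2^X$.

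**Step 2: Occupying cells.** Apply Lemma 5(b) with $w=u_k/|u_k|$, $v=r^2/|u_k|^2$ and $t=\omega/(20R)$. With probability at least $R^{-C}\min\{1,\omega/\eta\}$, we have $\|S-I\|\le2\eta$ and
$$\big||S^{1/2}u_k|-r\big|\le2tr\le\omega/10.$$

Fix such an $S$ and use the coordinate $y=S^{-1/2}z$, so that $\alpha=|y|^2$. The shell $3\omega^2\le|y|^2-r^2\le4\omega^2$ has radii within $\omega/10$ of $r$ and thickness at least $\omega^2/(3r)$. It meets the ball $|y-S^{1/2}u_k|\le\omega/2$ in volume at least $c\,\omega^{d+1}/r$.

Every point of this intersection has $|p-u_k|\le\omega$ and $|z-u_0|\le2r_0+4\eta r\le1$. The Jacobian of $y\mapsto z$ is bounded below. By (4), the expected number of clients of $\mathcal I^+$ in $P_k^+$ is therefore at least
$$R^{-C}\,n\,\omega^{d+1}\min\{1,\omega/\eta\}=R^{-C}.$$
By independence, the cell contains such a client with probability at least $R^{-C}$. The same holds for $\mathcal I^-$ and $P_k^-$, so $\mathbb EX\ge R^{-C}\Psi(n)$.

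**Step 3: Concentration.** Suppose client $i$ falls in two disjoint cells with probabilities $\pi_i$ and $\pi_i'$. Since $\prod_i(1-\pi_i-\pi_i')\le\prod_i(1-\pi_i)(1-\pi_i')$, the occupancy indicators of the two cells are nonpositively correlated. The groups $\mathcal I^\pm$ are independent, so $\operatorname{Var}X\le\mathbb EX$. Chebyshev's inequality finishes the proof. ∎

## Appendix C. Proof of Theorem 1

Take $R=(\ln N)^2$. The right side of (3) is the limit of $\ln\Psi(N^\rho)/\ln N$.

**Upper bound.** Let $\zeta=C\eta\sqrt{\ln N}=o(1)$. By Lemma 5(c) and the Gaussian tail bound, whp
$$\|S_i-I\|\le\zeta\quad\text{and}\quad|z_i-\mu_i|\le(1+o(1))\ell\qquad\text{for all }i.\tag{9}$$
On this event, all summaries lie in $\Omega_R$, and $s_{ij}=(\frac12+o(1))|z_i-z_j|^2$ uniformly.

Cover the possible values of $z_i$ by $O(\ell^d)$ disjoint unit cubes. For a cube $Q$ with center $\ell y_Q$, let $\mathcal I_Q$ be the clients whose summaries lie in $E_Q=\{z\in Q,\ \|S-I\|\le\zeta\}$. On $E_Q$, a client of $C_k$ has conditional density $N^{-|y_Q-m_k|^2+o(1)}$. So the left side of (5) is at most $N^{\pi(y_Q)+o(1)}$, uniformly in $Q$, where
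$$\pi(y)=\max_k\big(1-|y-m_k|^2\big).$$

If all pairs or no pairs between $\mathcal I_Q$ and $\mathcal I_{Q'}$ pass the test, then $\beta(\mathcal I_Q,\mathcal I_{Q'})\le2$. Otherwise $|y_Q-y_{Q'}|=2\kappa+o(1)$. In that case, for all $k,l$,
$$|y_Q-m_k|+|y_{Q'}-m_l|\ge|2\kappa-a_{kl}|-o(1),$$
so one of the two cubes has $\pi\le\rho+o(1)$.

Apply Lemma 8 with $n=N^{\rho+o(1)}$ to every cube satisfying this last inequality. By Markov's inequality and a union bound, whp all these cubes have $\ln\beta(\mathcal I_Q,\mathcal J)\le N^{o(1)}\Psi(N^\rho)$. There are $N^{o(1)}$ pairs of cubes, so Lemma 7(a) gives $1+\ln\hat M\le N^{o(1)}\Psi(N^\rho)$.

**Lower bound.** We may assume the limit in (3) is positive. Choose $k,l$ attaining $\rho$ and a unit vector $w$ with $m_k-m_l=a_{kl}w$. Move the origin to $\ell(m_k+m_l)/2$, and put $u_0=\sqrt{\upsilon/2}\,w=(\kappa+o(1))\ell w$.

Take $\mathcal I^+=C_k$ and $\mathcal I^-=C_l$, or two halves of $C_k$ if $k=l$. Their means are at distance $(|\kappa-a_{kl}/2|+o(1))\ell$ from $u_0$ and $-u_0$, respectively. Lemma 9 applies with $n=N^{\rho-o(1)}$ and gives $\ln\hat M\ge N^{-o(1)}\Psi(N^\rho)$ whp.

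**Recovery.** Within a cluster, $s_{ij}$ has the central $\chi_d^2$ law, which is stochastically smaller than the law defining $\upsilon^c$. By a union bound, all true clusters are cliques with probability at least $1-\delta$. On (9), clients of different clusters $C_k,C_l$ satisfy
$$s_{ij}\ge\tfrac12\big(a_{kl}-2-o(1)\big)^2\ell^2.$$
If $a_{kl}>4$, this exceeds $\upsilon^c=(2+o(1))\ell^2$, so no edges join different clusters. ∎

## Appendix D. Proof of Theorem 2

Here every $\mu_i=0$, and constants may depend on $\upsilon$. The hypotheses give $\Psi(N)\ge N^{1/6}$. Let $R_0=\max\{2,\upsilon,1/\upsilon\}$.

**Lower bound.** Apply Lemma 9 to two halves of the population, with $R=R_0$ and $n=cN$.

**Upper bound.** Let $D\ge1$ be the exponent of $R$ in Lemma 8, and set $k=20D$. Put $R_\nu=2^\nu R_0$, $E_0=\Omega_{R_0}$ and $E_\nu=\Omega_{R_\nu}\setminus\Omega_{R_{\nu-1}}$ for $\nu\ge1$. Let $\mathcal I_\nu$ and $\mathcal J_\nu$ be the clients in $E_\nu$ and $\Omega_{R_\nu}$.

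On $E_\nu$ we have $\max\{|z|,\xi\}\ge2^\nu$, so
$$2^{\nu k}\phi_i(z\mid S)\le\big(\xi^k+|z|^k\big)\,\xi^{d/2}e^{-|z|^2/(2\xi)}\le C\xi^{k+d/2}.$$
For $T_1$ large enough, Lemma 5(a) shows that (5) holds for $E_\nu$ with $n_\nu=\max\{1,CN2^{-\nu k}\}$. Each exponent of $n$ in $\Psi$ is either zero or at least $1/3$, so
$$\Psi(n_\nu)\le1+C2^{-\nu k/3}\Psi(N).$$

Lemma 5(a) also bounds $\mathbb E\max\{|z_i|,\xi(S_i)\}^k$. Hence whp only the $O(\ln N)$ classes with $2^\nu\le N^{2/k}$ are occupied. By Lemma 8 and Markov's inequality, whp each of them satisfies
$$\ln\beta(\mathcal I_\nu,\mathcal J_\nu)\le R_\nu^D\big(\Psi(n_\nu)+\ln n_\nu\big)+\ln N.$$
There are $2\nu+1$ ordered pairs of classes whose larger index is $\nu$. Lemma 7(a) therefore gives
$$\ln\hat M\le C\Psi(N)\sum_{\nu\ge0}(2\nu+1)2^{\nu(D-k/3)}+CN^{1/10}(\ln N)^3\le C\Psi(N).\qquad∎$$

## Appendix E. Proof of Theorem 3

Constants in this appendix do not depend on $d$. Take clusters of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$, whose normalized means are at a distance $\mu$ chosen below. For fixed $N,d,\mu$, let $T_0\to\infty$ while scaling $\theta_1-\theta_2$ as $T_0^{-1/2}$. Then $S_i\to I$, and the law of $\mathcal G$ converges. We may therefore assume $S_i=I$, so that $s_{ij}=|z_i-z_j|^2/2$.

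After a rigid motion, write $z_i=(\pm\mu/2+g_i,\ r_iw_i)$. Here $g_i\sim\mathcal N(0,1)$, $r_i^2\sim\chi_{d-1}^2$, and $w_i$ is uniform on the unit sphere of $\mathbb R^{d-1}$, all independently.

**Choosing the separation.** Let $p(s)=\mathbb P(w_i^\top w_j<-s)$, and choose $t>0$ with $p(t)=1/N$. The spherical cap bound $p(t)\le(1-t^2)^{(d-2)/2}$ gives
$$1-t\ge\tfrac12N^{-2/(d-2)}=N^{-o(1)},\qquad t\le C\sqrt{\ln N/d}.$$
Put $\Delta=(1-t)/\sqrt{d\ln N}$. The density of $w_i^\top w_j$ is proportional to $(1-s^2)^{(d-4)/2}$. Its logarithmic derivative is $O(1/\Delta)$ on $[t-2\Delta,t+2\Delta]$, so it varies there by a bounded factor. Hence $p(s)=\Theta(1/N)$ for $|s-t|\le\Delta$.

Two clients of one cluster have $s_{ij}>d(1+t)$ whenever $r_i^2,r_j^2\ge d$ and $w_i^\top w_j<-t$. This event has probability at least $c/N>\delta/N^2$, so $\upsilon^c>d(1+t)$. Also $\upsilon^c\le C(d+\ln N)$. Set
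$$\mu^2=2\upsilon^c-2d(1+t).$$

**Finding a matching.** Let $\varepsilon=c(1-t)/\ln N=N^{-o(1)}$, and select the clients with $|g_i|\le\varepsilon$ and $|r_i^2-d|\le\varepsilon\sqrt d$. Whp each cluster has at least $c\varepsilon^2N$ selected clients. Condition on all $g_i$ and $r_i$.

For selected clients in different clusters,
$$|z_i-z_j|^2=\mu^2+2d(1-w_i^\top w_j)+O\big(\varepsilon\sqrt{d\ln N}\big).$$
They fail the test exactly when $w_i^\top w_j<-t_{ij}$, for a number $t_{ij}$ with $|t_{ij}-t|\le\Delta$ once the constant in $\varepsilon$ is small. These failures have probability $\Theta(1/N)$ and are pairwise independent by rotation invariance. By Chebyshev's inequality, whp there are at least $c\varepsilon^4N$ of them.

Given $w_i$, the failures involving $i$ are independent and have bounded total mean. So whp no client is involved in more than $\ln N$ of them. Greedy selection then finds an induced matching of size at least $c\varepsilon^4N/(\ln N)^2=N^{1-o(1)}$ in the bipartite graph of failures.

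Both true clusters are cliques with probability at least $1-\delta$, and then Lemma 7(b) gives the lower bound. The upper bound follows from $\hat M\le2^N$. ∎

## Appendix F. Proof of Theorem 4

**Part 1.** If $\mathcal E_i$ and $\mathcal E_j$ share a point, then $s_{ij}\le2q$ by (1). With probability at least $1-\delta$, every ellipsoid contains its client's true parameter. On that event, $\theta_1,\dots,\theta_M$ meet all the ellipsoids.

**Part 2.** Work on that event and on (9), in the coordinates $y=z/\ell$. Let $\mathcal B$ be the union of the closed unit balls around $m_1,\dots,m_M$. These balls are disjoint.

Each $\mathcal E_i$ lies within $1+o(1)$ of $y_i$, and each $y_i$ lies within $1+o(1)$ of its own cluster's $m_k$. Any fixed small ball in the interior of $\mathcal B$ contains $N^{\Omega(1)}$ of the $y_i$ in expectation. Hence whp every point of $\mathcal B$ is within $o(1)$ of some $y_i$. It follows that balls of radius $1+o(1)$ around the chosen points cover $\mathcal B$.

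Now consider any cover of $\mathcal B$ by at most $M$ closed unit balls. Their total volume is at most that of the closed set $\mathcal B$, so each of them lies inside $\mathcal B$. By connectedness, they are exactly the balls around the $m_k$. By compactness, the algorithm therefore chooses exactly $M$ points, one within $o(1)$ of each $m_k$.

A client of $C_k$ is at distance at least $a_{kl}-1-o(1)$ from the point near $m_l$ for $l\ne k$. Since $a_{kl}>2$, its ellipsoid contains only the point near $m_k$.

**Part 3.** Reveal $\theta_1$ and $\theta_2$ to the estimator. Determining the labels then consists of $N$ independent tests. Given $V_i$, the Bayes error of test $i$ is the standard Gaussian tail at $\|\theta_1-\theta_2\|_{V_i}/(2\sigma)$, which equals $(a_{12}/2+o(1))\ell$ whp. So each test errs with probability at least $N^{-a_{12}^2/4-o(1)}$. A partition determines the labels up to a swap, so the recovery probability is at most
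$$2\big(1-N^{-a_{12}^2/4-o(1)}\big)^N\to0.\qquad∎$$

**Computation.** The minimum-norm point of a nonempty intersection of ellipsoids is also the minimum-norm point of an intersection of at most $d$ of them. To see this, apply Helly's theorem to the ellipsoids together with the open ball of all points of smaller norm. Thus $O(N^d)$ candidate points suffice. On the event in Part 1, Algorithm 1 needs $O(N^d)$ small convex programs and a search over $N^{O(dM)}$ subsets.
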